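\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\sk}[1]{#1^{(k)}}

\begin{document}
\title{The Sharp Regret Constant for Online Tensor Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial online prediction of the entries of an $m\times n\times d$ tensor, competing with the tensors that are $(\bb,\bt)$-decomposable in the Fourier domain. For $T$ rounds and $G$-Lipschitz losses, Pothier, Girson and Aeron obtained regret $2G\sqrt{T\|\bb\|_1\|\bt\|_1\log(2(m+n))}$. We replace the logarithm by $(1+o(1))/d$ and prove that the resulting bound is optimal, including its leading constant. When all slices have the same parameters $(\beta,\tau)$, the minimax regret is $(2+o(1))G\sqrt{d\beta\tau T}$ as $\beta^2d\to\infty$, throughout an explicit range of $\tau$ and $T$. This is new even for matrices, where log-determinant methods determine the regret only up to a constant factor. The algorithm makes low-rank updates to a positive definite tensor and solves no semidefinite program. A second algorithm has regret at most $2.22\,G\sqrt{T/d}\sum_k\sqrt{\beta_k\tau_k}$ for all values of the parameters.
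\end{abstract}

\section{Introduction}

This paper concerns the sequential prediction of entries of a 3-D array of size $m\times n\times d$. In each of $T$ rounds an adversary names an entry, the learner predicts its value, and the adversary reveals a convex $G$-Lipschitz loss. Performance is measured by the regret against the best tensor in a comparison class.

Pothier, Girson and Aeron \cite{PGA} proposed a class adapted to the t-product algebra of \cite{KM}. After a Fourier transform along the third dimension, the $k$-th slice must be representable by positive semidefinite matrices with diagonal at most $\beta_k$ and trace at most $\tau_k$. Their main theorem states that tensor exponentiated gradient achieves
\begin{equation}\label{eq:old}
\Reg\le 2G\sqrt{T\,\|\bb\|_1\|\bt\|_1\log(2p)},\qquad p=m+n .
\end{equation}
We prove that one can achieve
\begin{equation}\label{eq:new}
\Reg\le\bigl(2+O(\chi^{-1/15})\bigr)\,G\sqrt{T\,\|\bb\|_1\|\bt\|_1/d},
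\qquad \chi=\frac{\|\bb\|_1^2}{d\,\|\bb\|_2},
\end{equation}
and that no algorithm, efficient or not, can lower the constant $2$. If all $\beta_k$ equal $\beta$, then $\chi=\beta\sqrt d$. So the error term vanishes as soon as either the depth of the tensor or the complexity of its slices grows. It does not depend on $m$, $n$, $\bt$ or $T$.

\subsection{Relation to earlier work}

For $d=1$, the bound \eqref{eq:old} is due to Hazan, Kale and Shalev-Shwartz \cite{HKS}, who introduced decomposability and proved lower bounds that match up to logarithms in their applications. Christiano \cite{Chr} removed the logarithm for online max-cut with a log-determinant regularizer; see also \cite{ACLR}. Moridomi, Hatano and Takimoto \cite{MHT} obtained $O(G\sqrt{\beta\tau T})$ for every decomposable class of matrices, and \cite{LMHT} extends this to side information. These are the best earlier guarantees known to us, and they leave the leading constant undetermined. The online tensor learning results of \cite{LCCX} concern statistical models rather than adversarial requests.

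Part of the gap between \eqref{eq:old} and \eqref{eq:new} is within reach of existing tools. The factor $\sqrt d$ comes from keeping track of the size of the entries of the Fourier matrix, and a slice-by-slice adaptation of \cite{MHT} would remove the logarithm at the price of a constant factor. Our contribution is the exact asymptotic value of the game, together with an efficient algorithm that attains it. Our own best analysis of the log-determinant gives the constant $2.22$, and we reach $2$ by a different method.

The constant $2$ is the spectral edge of a Gaussian matrix. For sums of independent matrices such edges are described by Lehner's variational formula \cite{Leh} and by intrinsic freeness \cite{BBvH}, and deterministic constructions attaining them are given in \cite{WLZ}. In those works the variances are fixed in advance. Our adversary chooses each entry after seeing the past, and this is the main difficulty.

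We use several known ideas. Controlling a matrix sum through its resolvent comes from the barrier method \cite{BSS}, which was related to regret in \cite{ALO}. Predicting with the derivative of a potential is standard; see \cite{FRS}. The comparator in our lower bound is built from top singular vectors, as in the work of Montanari and Sen on random semidefinite programs \cite{MS}.

\subsection{Organization}

Section~\ref{sec:alg} recalls decomposable tensors, and Section~\ref{sec:pd} gives two facts about positive definite slices. Section~\ref{sec:main} states the problem, the results and the algorithms. Section~\ref{sec:ex} compares the bounds on examples. The main proofs are in the Appendix.

\subsection{Notation}

Tensors are written $\T A,\T U,\T Z$, and $\dagger$ is the Hermitian transpose. Rows are labelled by $i\in\{1,\dots,m\}$, columns by $j\in\{m+1,\dots,p\}$, positions in a tube by $l\in\mathbb Z_d$, and frequencies by $k\in\mathbb Z_d$. The indices $a,b$ range over $\{1,\dots,p\}$, and $e_a$ is a coordinate vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants hidden in $O(\cdot)$ are absolute.

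\section{Linear algebra of decomposable tensors}\label{sec:alg}

Let $\omega=e^{2\pi\mathrm i/d}$. The Fourier slices of a real tensor $\T A$, and the inversion formula, are
\[
\sk{\widehat A}=d^{-1/2}\sum_l\omega^{-kl}\T A(:,:,l),\qquad
\T A(i,j,l)=d^{-1/2}\sum_k\omega^{kl}\sk{\widehat A}_{ij}.
\]
This unitary normalization is the one used in the proof in \cite{PGA}. For the unnormalized transform, replace $(\bb,\bt)$ by $(\bb,\bt)/\sqrt d$ in our statements.

\begin{definition}[\cite{HKS,PGA}]
The tensor $\T A$ is \emph{$(\bb,\bt)$-decomposable} if for each $k$ there are Hermitian $p\times p$ matrices $P,N\succeq0$, with diagonal entries at most $\beta_k$ and $\Tr P+\Tr N\le\tau_k$, such that
\[
P-N=\begin{pmatrix}0&\sk{\widehat A}\\ (\sk{\widehat A})^\dagger&0\end{pmatrix}.
\]
We write $\mathfrak D$ for the set of all such tensors with entries in $[-1,1]$.
\end{definition}

We take all $\beta_k,\tau_k$ positive. A slice with a zero parameter vanishes and can be left out of both algorithms.

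\begin{lemma}\label{lem:embed}
$\T A$ is $(\bb,\bt)$-decomposable if and only if each $\sk{\widehat A}$ is the upper right block of a matrix $\sk X\succeq0$ with diagonal entries at most $2\beta_k$ and trace at most $\tau_k$.
\end{lemma}
\begin{proof}
Let $D=\diag(I_m,-I_n)$. Given $P,N$, take $X=P+DND$. Given $X$, take $P=X/2$ and $N=DXD/2$.
\end{proof}

For a comparator $\T U\in\mathfrak D$ we fix such matrices and put $\sk Y=\sk X/(2\beta_k)$. Then $\sk Y\succeq0$, all its entries have modulus at most $1$, and $\Tr\sk Y\le\tau_k/(2\beta_k)$.

\section{Positive-definite tensors, inverses and determinants}\label{sec:pd}

Both algorithms maintain a positive definite tensor, that is, a family of positive definite $p\times p$ matrices indexed by $k$. The first lemma shows that a linear move of a slice records a given matrix in its inverse, up to a second-order error.

\begin{lemma}\label{lem:inv}
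Let $Z\succ0$, let $L$ be Hermitian, and put $E=Z^{1/2}LZ^{1/2}$. If $s$ is real and $\|sE\|\le\eps\le1/2$, then $Z_s=Z+sZLZ$ is positive definite and
\[
Z_s^{-1}\preceq Z^{-1}-sL+\frac{s^2}{1-\eps}LZL,\qquad
-\log\det Z_s\le-\log\det Z-s\Tr(LZ)+s^2\|E\|_F^2 .
\]
\end{lemma}
\begin{proof}
Write $Z_s=Z^{1/2}(I+sE)Z^{1/2}$. Each eigenvalue $x$ of $sE$ satisfies $(1+x)^{-1}\le1-x+x^2/(1-\eps)$ and $-\log(1+x)\le-x+x^2$.
\end{proof}

The second lemma is the entrywise strong convexity used in \cite{Chr,MHT}, with its best constant for matrices with unit diagonal.

\begin{lemma}\label{lem:curv}
If $C\succ0$ has unit diagonal and $H$ is Hermitian with zero diagonal, then for $i\ne j$,
\[
-\frac{d^2}{ds^2}\log\det(C+sH)\Big|_{s=0}=\|C^{-1/2}HC^{-1/2}\|_F^2\ge2|H_{ij}|^2 .
\]
\end{lemma}
\begin{proof}
Let $V=[e_i\ e_j]$, $C_0=V^\dagger CV$ and $H_0=V^\dagger HV$. The isometry $C^{1/2}VC_0^{-1/2}$ compresses $C^{-1/2}HC^{-1/2}$ to the $2\times2$ matrix $M=C_0^{-1/2}H_0C_0^{-1/2}$. Now $\|M\|_F^2\ge2|\det M|=2|H_{ij}|^2/\det C_0$, and $\det C_0\le1$.
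\end{proof}

\section{Online tensor prediction: set-up and main results}\label{sec:main}

\begin{framed}
\noindent\textbf{Online Tensor Prediction} \cite{PGA}.
The parameters $m,n,d,\bb,\bt,G,T$ and a class $\mathfrak S\subseteq\mathfrak D$ are given. In round $t=1,\dots,T$:
\begin{enumerate}
\item the adversary requests an entry $(i_t,j_t,l_t)$;
\item the learner predicts $x_t\in[-1,1]$;
\item the adversary reveals a convex $G$-Lipschitz function $\ell_t:[-1,1]\to\mathbb R$, and the learner pays $\ell_t(x_t)$.
\end{enumerate}
\end{framed}

The regret is
\[
\Reg=\sum_t\ell_t(x_t)-\inf_{\T U\in\mathfrak S}\sum_t\ell_t(\T U(i_t,j_t,l_t)).
\]
Let $\mathcal V_T$ be the minimax expected regret for $\mathfrak S=\mathfrak D$. Recall $\chi$ from \eqref{eq:new}, and put
\[
\bar\Gamma=\sqrt{\|\bb\|_1\|\bt\|_1/d},\qquad \Gamma=d^{-1/2}\sum_k\sqrt{\beta_k\tau_k}.
\]
Then $\Gamma\le\bar\Gamma$, with equality when $\bt$ is proportional to $\bb$.

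\begin{theorem}[Main Result]\label{thm:main}
There are an absolute constant $C$ and deterministic algorithms for Online Tensor Prediction that guarantee, respectively,
\begin{enumerate}
\item[(a)] $\Reg\le(2+C\chi^{-1/15})\,G\,\bar\Gamma\sqrt T$;
\item[(b)] $\Reg\le2.22\,G\,\Gamma\sqrt T$.
\end{enumerate}
Both bounds hold for all $m,n,d,\bb,\bt$ and $T$.
\end{theorem}

The slices $k$ and $-k$ of a real tensor are conjugate, so we state lower bounds for symmetric parameters.

\begin{theorem}\label{thm:low}
Suppose $\beta_k=\beta_{-k}$ and $\tau_k=\tau_{-k}$ for all $k$.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $K=K(\eps)$ with the following property. If $\bt=4N\bb$ for a real number $N\le\min(m,n)$, and some positive integer $h$ satisfies
\[
K\Bigl(1+\frac{\|\bb\|_2^2}{d}\Bigr)\log(2hd)\le h\le\frac NK,\qquad
T\ge KNhd\Bigl(1+\frac{hd^2}{\|\bb\|_1^2}\Bigr),
\]
then $\mathcal V_T\ge(2-\eps)G\bar\Gamma\sqrt T$.
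\item[(b)] If a positive integer $r\le m$ satisfies $4r\beta_k\le\tau_k\le4n\beta_k$ for all $k$, and $\sum_k\beta_k\tau_k\le rnd/(4\log(4d))$, then $\mathcal V_T\ge\frac13G\Gamma\sqrt T$ for all sufficiently large $T$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\beta_k=\beta\ge1$ and $\tau_k=\tau\le4\beta\min(m,n)$ for all $k$, and put $\lambda=\log(2\beta d)$. If $\beta^2d$, $\tau/(\beta^3\lambda)$ and $T/(d\beta\tau\lambda^2)$ tend to infinity, then
\[
\mathcal V_T=(2+o(1))\,G\sqrt{d\beta\tau T}.
\]
The lower bound does not require $\beta^2d\to\infty$.
\end{corollary}

Predicting zero gives $\mathcal V_T\le GT$. So the condition on $T$ is necessary up to the factor $\lambda^2$.

\emph{\textbf{Proof outline}}: For Theorem~\ref{thm:main}(a), Lemma~\ref{lem:inv} lets us store the cumulative gradient in the inverse of a positive definite tensor $\T Z$. The main second-order cost of a round is the sum of two diagonal entries of $\T Z$, averaged over frequencies. The constant $2$ results if these averages stay near $1$.

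An adaptive adversary would aim at rows whose averages have drifted upwards. We push such rows back down and pay for this with a potential. The potential grows slowly unless the requested row and column are strongly coupled in $\T Z$. A sparse copy $\T S$ of $\T Z$ keeps count of strong couplings. While a coupling persists, its effect cancels along the tube by Parseval's identity, unless the same entries are requested many times. Those entries are few and are learned separately.

\subsection{From scores to predictions}

We use a one-dimensional constraint reduction in the spirit of \cite{CO}. Given a real score $\tilde x_t$, predict the nearest point $x_t$ of $[-1,1]$. Let $g\in[-G,G]$ be a subgradient of $\ell_t$ at $x_t$. Put $g_t=g$ if $g(\tilde x_t-x_t)\ge0$, and $g_t=0$ otherwise. Then for every $u\in[-1,1]$,
\begin{equation}\label{eq:clip}
\ell_t(x_t)-\ell_t(u)\le g(x_t-u)\le g_t(\tilde x_t-u).
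\end{equation}
The first case is immediate. In the second, $x_t$ is an endpoint and $g(x_t-u)\le0$.

If $\mathfrak S$ is closed and convex, the interval $[-1,1]$ can be replaced, here and in line~1 below, by the range of the requested entry over $\mathfrak S$. Each prediction is then an entry of a member of $\mathfrak S$.

\subsection{An algorithm with the sharp constant}

Let $w_k=\beta_k/\|\bb\|_1$ and write $\Ek f_k=\sum_kw_kf_k$. Set
\[
\sigma=\frac{\|\bb\|_1}{\sqrt d},\qquad \eta=\sqrt{\frac{\|\bt\|_1}{4T\|\bb\|_1}},
\qquad\text{so that}\qquad
\bar\Gamma\sqrt T=2\sigma\eta T,\qquad \chi^2=\frac{\sigma^2}{d\|w\|^2}.
\]
The algorithm has an accuracy parameter $0<\eps\le10^{-3}$ and an integer cap $q\ge1$. Put $R=3/\eps$ and $c=\eps/6$. The state consists of Hermitian matrices $\T Z=(\sk Z)_k$ and $\T S=(\sk S)_k$. With $\bar z_a=\Ek\sk Z_{aa}$, the potential is $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
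\[
\Phi_1=\frac1\eps\sum_a(\bar z_a-1)_+^2,\quad
\Phi_2=\eps^2\,\Ek\bigl(\Tr\sk Z-p-\log\det\sk Z\bigr),\quad
\Phi_3=\eps^5\,\Ek\sum_{a,b}|\sk Z_{ab}-\sk S_{ab}|^3 .
\]
All three terms are nonnegative. For a request $(i,j,l)$ define
\[
\sk L=\omega^{-kl}e_ie_j^\dagger+\omega^{kl}e_je_i^\dagger,\qquad \sk\Delta=\sk Z\sk L\sk Z .
\]

\begin{framed}
\noindent\textbf{Algorithm 1.} Start with $\sk Z=\sk S=I$ for all $k$. In round $t$:
\begin{enumerate}
\item If the entry has already been requested at least $q$ times, use a separate copy of projected online gradient descent for this entry, started at the feasible point nearest $0$ and with step $1/(G\sqrt q)$. Then go to the next round.
\item \emph{Predict.} Compute $\tilde x_t=\sigma\frac{d}{ds}\Phi(\T Z+s\Delta,\T S)|_{s=0}$. Predict $x_t$ and form $g_t$ as in \eqref{eq:clip}.
\item \emph{Step.} For all $k$, set $\sk Z\leftarrow\sk Z-\eta(g_t/G)\sk\Delta$.
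\item \emph{Repair.} While some $(k,a)$ has $\|\sk Ze_a\|>R$ or $\min(\sk Z_{aa},\bar z_a)>1+2\eps$, set
\[
\sk Z\leftarrow\bigl((\sk Z)^{-1}+c\,e_ae_a^\dagger\bigr)^{-1}.
\]
\item \emph{Erase.} Wherever $a\ne b$ and $|\sk Z_{ab}|<|\sk Z_{ab}-\sk S_{ab}|$, set $\sk S_{ab}\leftarrow0$.
\item \emph{Refresh.} Wherever $|\sk Z_{ab}-\sk S_{ab}|>\eps^2$, set $\sk S_{ab}\leftarrow\sk Z_{ab}$.
\end{enumerate}
\end{framed}

Outside line~4, a round takes $O(dp^2)$ arithmetic operations. Each repair is a rank-one update of one slice, and Lemma~\ref{lem:repair} shows that there are at most $d(T+6p/\eps)$ repairs in the whole game.

\subsection{An algorithm for all parameters}

Let $\theta=5/7$ and $\Lambda=\log\frac1{1-\theta}$. Let $\mathfrak K$ be the convex set of pairs $(\T A,\T C)$ in which $\T A\in\mathfrak D$ and each $\sk C$ is positive definite, with unit diagonal and upper right block $\theta\sk{\widehat A}/(2\beta_k)$. A closed convex $\mathfrak S$ may be used here in place of $\mathfrak D$. Define
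\[
\Psi(\T C)=-\sum_k\nu_k\log\det\sk C,\qquad \nu_k=\frac G\theta\sqrt{\frac{2T\beta_k^3}{\Lambda d\,\tau_k}} .
\]

\begin{framed}
\noindent\textbf{Algorithm 2.} In round $t$, let $(\T A_t,\T C_t)$ minimize
$\Psi_t=\Psi(\T C)+\sum_{s<t}g_s\T A(i_s,j_s,l_s)$
over $\mathfrak K$. Predict $x_t=\T A_t(i_t,j_t,l_t)$, and let $g_t\in[-G,G]$ be a subgradient of $\ell_t$ at $x_t$.
\end{framed}

\section{Comparison of the bounds}\label{sec:ex}

Our results are theoretical and we report no experiments. Three comparisons show their scope.

\textbf{Arbitrary parameters.} Since $p\ge2$ and $2\sqrt{\log4}>2.35$, Theorem~\ref{thm:main}(b) is always smaller than \eqref{eq:old}. The ratio is at least $0.9\sqrt{d\log(2p)}$.

\textbf{Long tubes.} Let $m=n$, $\beta_k=1$ and $\tau_k=4n$. Then \eqref{eq:old} equals $4Gd\sqrt{nT\log(4n)}$. If $d\to\infty$, $n\gg\log d$ and $T\gg nd\log^2d$, the minimax regret is $(4+o(1))G\sqrt{ndT}$.

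\textbf{Matrices.} Let $d=1$, $m=n$, $\beta=\gamma/2$ and $\tau=2n\gamma$. By Lemma~\ref{lem:embed}, $\mathfrak D$ is the set of matrices in $[-1,1]^{n\times n}$ of max-norm at most $\gamma$. The bound of \cite{HKS} is $2G\gamma\sqrt{nT\log(4n)}$, and that of \cite{MHT} is $O(G\gamma\sqrt{nT})$. If $\gamma\to\infty$, $n\gg\gamma^2\log\gamma$ and $T\gg n\gamma^2\log^2\gamma$, the minimax regret is $(2+o(1))G\gamma\sqrt{nT}$.

\section{Conclusion and future work}

We have found the asymptotic minimax regret of Online Tensor Prediction, with its leading constant, and an efficient algorithm that attains it. We made no attempt to optimize $C$ or the exponent $1/15$, and part (b) of Theorem~\ref{thm:main} is the better guarantee unless $\chi$ is very large.

Two cases remain open. When $\beta^2d$ stays bounded in Corollary~\ref{cor}, we locate the constant only between $2$ and $2.22$. When $\bt$ is not proportional to $\bb$, we obtain the order of the regret under the hypotheses of Theorem~\ref{thm:low}(b), but not the constant.

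\section{Appendix}

\subsection{The game with capped repetitions}

We rescale so that $G=1$. Call a round of Algorithm~1 a \emph{main round} if it passes line~1. Each entry is requested in at most $q$ main rounds. Fix $\T U\in\mathfrak D$ and write $u_t=\T U(i_t,j_t,l_t)$.

\begin{proposition}\label{prop}
There is an absolute constant $c_0\in(0,1]$ such that, if $\eta^2qd\|w\|^2\le c_0\eps^{28}$, then
\[
\sum_{t\ \mathrm{main}}g_t(\tilde x_t-u_t)\le(2+O(\eps))\,\bar\Gamma\sqrt T .
\]
\end{proposition}

Since $d\|w\|^2\ge1$, the hypothesis gives $\eta\le\eps^{14}$. In particular $2\eta R^2\le c$ and $2\eta R\le\eps$. We follow the quantity
\[
W=\Ek\Tr\bigl(\sk Y(\sk Z)^{-1}\bigr)+\Phi\ \ge0 .
\]
Initially $W=\Ek\Tr\sk Y\le\|\bt\|_1/(2\|\bb\|_1)=2\eta^2T$. Fourier inversion gives
\begin{equation}\label{eq:u}
\sigma\,\Ek\Tr(\sk Y\sk L)=d^{-1/2}\sum_k2\beta_k\Rea(\omega^{kl}\sk Y_{ij})=\T U(i,j,l).
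\end{equation}

At the start of every round, the following hold for all $k,a,b$:
\begin{enumerate}
\item[(I1)] $\sk Z\succ0$, $\|\sk Ze_a\|\le R$ and $\bar z_a\le1+2\eps$.
\item[(I2)] $\sk S$ is Hermitian, $|\sk Z_{ab}-\sk S_{ab}|\le\eps^2$, $\|\sk Se_a\|\le3R$, and each column of $\sk S$ has $O(\eps^{-6})$ nonzero entries.
\end{enumerate}
Both hold initially, and we proceed by induction. The next two lemmas show that positive definiteness is preserved and that the repair loop ends. Its exit condition then gives (I1), because $\bar z_a>1+2\eps$ forces $\sk Z_{aa}>1+2\eps$ for some $k$.

For (I2), lines~5 and~6 treat $(a,b)$ and $(b,a)$ alike. Line~5 ensures $|Z_{ab}-S_{ab}|\le|Z_{ab}|$ off the diagonal. Line~6 preserves this and ensures $|Z_{ab}-S_{ab}|\le\eps^2$ everywhere. Hence $\|Se_a\|\le2R+\eps^2\le3R$. An off-diagonal entry is refreshed only when $|Z_{ab}|>\eps^2$, so every nonzero off-diagonal entry of $S$ has modulus above $\eps^2$. A column therefore has at most $1+9R^2\eps^{-4}$ nonzero entries.

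We now name the error of a round. For a $p\times p$ matrix $M$ let
\[
F_{ij}(M)=\bigl(M_{ij},\,(M_{ia}M_{aj})_{a}\bigr)\in\mathbb C\times\mathbb C^p .
\]
If round $t$ has request $(i,j,l)$, and $f=(f_k)_k$ is a family with $f_k=(\alpha_k,v_k)\in\mathbb C\times\mathbb C^p$, let
\[
\mathcal M_tf=\Ek\bigl(\omega^{2kl}\sk Y_{ij}\alpha_k,\ \omega^{kl}v_k\bigr).
\]
This map is linear and $\|\mathcal M_tf\|\le\Ek\|f_k\|$. Put $Q_t=\|\mathcal M_t(F_{ij}(\sk Z))_k\|^2$, evaluated at the start of round $t$.

\begin{lemma}\label{lem:step}
Line~3 preserves positive definiteness, and changes each entry and the trace of each slice by at most $c$. It increases $W$ by at most
\[
-\frac\eta\sigma\,g_t(\tilde x_t-u_t)+\eta^2\Bigl(2+O(\eps)+\frac{4Q_t}\eps\Bigr).
\]
\end{lemma}
\begin{proof}
Put $s=-\eta g_t$ and suppress the index $k$. The matrices $\Delta$ and $E=Z^{1/2}LZ^{1/2}$ are sums of two rank-one matrices. By (I1),
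\[
\|\Delta\|_F\le2R^2,\qquad|\Tr\Delta|\le2R^2,\qquad\|E\|_F\le2\sqrt{Z_{ii}Z_{jj}}\le2R .
\]
Thus Lemma~\ref{lem:inv} applies, and the first sentence follows.

Write $\mathcal M_t(F_{ij}(\sk Z))_k=(\alpha,v)$, so that $Q_t=|\alpha|^2+\|v\|^2$. Direct multiplication gives
\[
\Tr(YLZL)=Y_{ii}Z_{jj}+Y_{jj}Z_{ii}+2\Rea(\omega^{2kl}Y_{ij}Z_{ij}),\qquad
\Delta_{aa}=2\Rea(\omega^{kl}Z_{ia}Z_{aj}).
\]
By Lemma~\ref{lem:inv}, \eqref{eq:u} and (I1), the first term of $W$ increases by at most
\[
-\frac{su_t}\sigma+\frac{\eta^2}{1-\eps}\bigl(2+4\eps+2|\alpha|\bigr)
\le-\frac{su_t}\sigma+\eta^2\Bigl(2+O(\eps)+\frac{2|\alpha|^2}\eps\Bigr).
\]
The linear part of the change in $\Phi$ is $s\tilde x_t/\sigma$, by the definition of the score. The three Taylor remainders are bounded as follows.
\begin{itemize}
\item Since $(x+y)_+^2\le x_+^2+2x_+y+y^2$, the remainder of $\Phi_1$ is at most $\eta^2\eps^{-1}\sum_a(\Ek\Delta_{aa})^2\le4\eta^2\|v\|^2/\eps$.
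\item By Lemma~\ref{lem:inv}, the remainder of $\Phi_2$ is at most $4\eps^2\eta^2\,\Ek Z_{ii}Z_{jj}\le4\eps^2\eta^2R(1+2\eps)=O(\eps)\eta^2$.
\item The entries of $Z-S$ stay in the unit disc during the step. There the Hessian of $z\mapsto|z|^3$ has norm at most $6$. So the remainder of $\Phi_3$ is at most $3\eps^5\eta^2(2R^2)^2=O(\eps)\eta^2$.
\end{itemize}
Adding these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:repair}
Each slice is repaired at most $T+6p/\eps$ times in the game. A complete execution of line~4 does not increase $W$.
\end{lemma}
\begin{proof}
Consider one repair at $(k,a)$, and let $Z=\sk Z$ and $y=Z_{aa}$. The new slice is positive definite and equals
\[
Z-\frac c{1+cy}Ze_ae_a^\dagger Z .
\]
Thus repairs never increase diagonal entries, and Lemma~\ref{lem:step} gives $y\le R+c\le6/\eps$. So $cy\le1$. The trace falls by $\delta=c\|Ze_a\|^2/(1+cy)$.

The first term of $W$ rises by at most $w_kc$. The term $\Phi_2$ changes by $\eps^2w_k(\log(1+cy)-\delta)\le w_k(c-\eps^2\delta)$, and $\Phi_1$ does not rise. We claim that
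\begin{equation}\label{eq:rep}
\delta\ge c\qquad\text{and}\qquad W-\Phi_3\text{ falls by at least }\eps^2w_k\delta/2 .
\end{equation}
If $\|Ze_a\|>R$, then $\eps^2\delta/2\ge9c/4$, which gives both claims. Otherwise $y$ and $\bar z_a$ exceed $1+2\eps$. Then $y^2\ge1+cy$, so $Z_{aa}$ falls by $cy^2/(1+cy)\ge c$, and $\delta\ge c$. Also $\bar z_a$ falls by at least $w_kc$, and $w_kc\le\eps$. Hence $\Phi_1$ falls by at least $\eps^{-1}(4\eps w_kc-w_k^2c^2)\ge3w_kc$. This proves \eqref{eq:rep}.

The trace of a slice starts at $p$ and stays positive. It rises by at most $c$ per step and falls by at least $c$ per repair. This bounds the number of repairs.

It remains to treat $\Phi_3$, which we do for the whole loop at once. Let $Z'$ be a slice after the loop and $Z'+H$ the slice before it. Then $H\succeq0$, so $|H_{ab}|\le(H_{aa}+H_{bb})/2$. The Hermitian matrix $Z'-S$ has columns of norm at most $4R$. By convexity of $|z|^3$, the increase of $\Phi_3$ is at most
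\[
3\eps^5\,\Ek\sum_{a,b}|Z'_{ab}-S_{ab}|^2|H_{ab}|\le3\eps^5(4R)^2\,\Ek\Tr H=432\,\eps^3\,\Ek\Tr H\le\frac{\eps^2}2\,\Ek\Tr H .
\]
Summing \eqref{eq:rep} over the loop shows that $W-\Phi_3$ falls by at least this amount.
\end{proof}

Let $J=\sum_kw_kJ_k$, where $J_k$ is the total number of entry refreshes in slice $k$. Let $B=\lceil\eps^{-6}qd\|w\|^2\rceil$.

\begin{lemma}\label{lem:cancel}
$\displaystyle\sum_{t\ \mathrm{main}}Q_t\le O(\eps^2)\,T+O(\eps^{-10})\,BJ$.
\end{lemma}
\begin{proof}
We first count the changes of the vectors $F_{ij}(\sk S)$ from one round to the next. Off-diagonal entries of $\sk S$ start at zero, so each erasure follows its own earlier refresh. Hence the entries of $\sk S$ change at most $2J_k$ times in total. If a product $S_{ia}S_{aj}$ changes in a round, then one factor changes, and the other is nonzero before or after the round. By (I2), one changed entry therefore accounts for changes at $O(\eps^{-6})$ pairs $(i,j)$. So, summed over all pairs and rounds, the vectors $F_{ij}(\sk S)$ change $O(\eps^{-6})J_k$ times.

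Fix $(i,j)$. Split the main rounds that request this pair into an initial block of fewer than $B$ rounds, omitted if empty, followed by consecutive blocks of exactly $B$ rounds. The \emph{period} of a block ends at the start of its last round. It begins where the previous period ends, or at the start of the game if there is no previous block.

For a given block, let $f_k$ be the value of $F_{ij}(\sk S)$ at the beginning of its period. Let $\mu\in[0,1]$ be the total weight $\sum w_k$ of the slices in which this vector changes during the period. Periods of the same pair do not overlap, so the sum of $\mu$ over all blocks of all pairs is $O(\eps^{-6})J$.

By (I1) and (I2), at the start of any round,
\[
\|F_{ij}(\sk Z)-F_{ij}(\sk S)\|\le\eps^2(1+4R)=O(\eps),\qquad\|F_{ij}(\sk S)\|\le3R+9R^2=O(\eps^{-2}).
\]
Consequently every round $t$ of the block satisfies
\begin{equation}\label{eq:Q}
Q_t\le\bigl(\|\mathcal M_tf\|+O(\eps)+O(\eps^{-2})\mu\bigr)^2\le3\|\mathcal M_tf\|^2+O(\eps^2)+O(\eps^{-4})\mu .
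\end{equation}
For a short initial block, $f_k=F_{ij}(I)=0$, because $i\ne j$. In a block of $B$ rounds each position $l$ occurs at most $q$ times, and the map $l\mapsto2l$ is at most two-to-one on $\mathbb Z_d$. Parseval's identity therefore gives
\[
\sum_{t\text{ in the block}}\|\mathcal M_tf\|^2\le2qd\sum_kw_k^2\|f_k\|^2=O(\eps^{-4})\,qd\|w\|^2=O(\eps^2)B .
\]
There are at most $T/B$ such blocks over all pairs. Summing \eqref{eq:Q} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Erasures do not increase $W$, and a refresh in slice $k$ lowers it by at least $\eps^{11}w_k$. Since $W$ starts below $2\eta^2T$ and stays nonnegative, Lemmas~\ref{lem:step}--\ref{lem:cancel} give
\[
\frac\eta\sigma\sum_{t\ \mathrm{main}}g_t(\tilde x_t-u_t)\le(4+O(\eps))\eta^2T+\bigl(O(\eps^{-11})\eta^2B-\eps^{11}\bigr)J .
\]
Now $\eta^2B\le2\eps^{-6}\eta^2qd\|w\|^2\le2c_0\eps^{22}$. So the coefficient of $J$ is nonpositive if $c_0$ is a small enough absolute constant. Multiply by $\sigma/\eta$ and use $2\sigma\eta T=\bar\Gamma\sqrt T$.
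\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (b).} Fix $\T U\in\mathfrak D$. Let $\sk D$ be the diagonal part of $\sk Y$, and put $\sk C=I+\theta(\sk Y-\sk D)$. Then $\sk C\succeq I-\theta\sk D\succ0$, so $(\T U,\T C)\in\mathfrak K$. By convexity, $-\log(1-\theta y)\le\Lambda y$ on $[0,1]$. Hence
\begin{equation}\label{eq:range}
\Psi(\T C)\le\Lambda\sum_k\frac{\nu_k\tau_k}{2\beta_k}.
\end{equation}
Hadamard's inequality gives $\Psi\ge0$ on $\mathfrak K$. The minimizers in Algorithm~2 exist, since $\mathfrak K$ has compact closure and $\Psi$ tends to infinity when a slice becomes singular.

Consider a segment in $\mathfrak K$ with direction $(\T B,\T H)$. Each $\sk H$ has zero diagonal, and
\[
\T B(i,j,l)=\frac2{\theta\sqrt d}\sum_k\beta_k\omega^{kl}\sk H_{ij}.
\]
By Lemma~\ref{lem:curv} and Cauchy--Schwarz, the second derivative of $\Psi$ along the segment is at least
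\[
2\sum_k\nu_k|\sk H_{ij}|^2\ge\frac{\T B(i,j,l)^2}\rho,\qquad\rho=\frac2{\theta^2d}\sum_k\frac{\beta_k^2}{\nu_k}.
\]
It follows that $\Psi_t\ge\min\Psi_t+(\T A(i_t,j_t,l_t)-x_t)^2/(2\rho)$ on $\mathfrak K$. Therefore
\[
\min\Psi_{t+1}\ge\min\Psi_t+g_tx_t-\rho G^2/2 .
\]
Sum over $t$, and bound $\min\Psi_{T+1}$ by its value at $(\T U,\T C)$. With \eqref{eq:range} and the choice of $\nu_k$, this gives
\[
\sum_tg_t(x_t-u_t)\le\Lambda\sum_k\frac{\nu_k\tau_k}{2\beta_k}+\frac{\rho G^2T}2=\frac{\sqrt{2\Lambda}}\theta\,G\Gamma\sqrt T .
\]
The left side bounds the regret against $\T U$, and $\sqrt{2\Lambda}/\theta=1.4\sqrt{2\log3.5}<2.22$.

\emph{Part (a).} Take $G=1$ and
\[
\eps=\bigl(2/(c_0\chi^2)\bigr)^{1/30},\qquad q=\lceil(\eps\sigma\eta)^{-2}\rceil .
\]
If $\eps>10^{-3}$, then $\chi$ is bounded by an absolute constant, and Algorithm~2 gives the claim for large enough $C$. If $\sigma\eta\ge1/2$, then every strategy has regret at most $2T\le2\bar\Gamma\sqrt T$.

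Otherwise run Algorithm~1. We have $q\le2(\eps\sigma\eta)^{-2}$, so
\[
\eta^2qd\|w\|^2\le\frac2{\eps^2\chi^2}=c_0\eps^{28}.
\]
By \eqref{eq:clip} and Proposition~\ref{prop}, the regret against $\T U$ in the main rounds is at most $(2+O(\eps))\bar\Gamma\sqrt T$.

At most $T/q$ entries are ever passed to gradient descent. A copy that runs for $T'$ rounds starts within distance $1$ of the comparator, so its regret is at most $\sqrt q/2+T'/(2\sqrt q)$ \cite{Zin}. These rounds contribute at most $T/\sqrt q\le\eps\sigma\eta T\le\eps\bar\Gamma\sqrt T$ in total. Since $\eps=O(\chi^{-1/15})$, the proof is complete. \qed

\subsection{Proofs of Theorem~\ref{thm:low} and Corollary~\ref{cor}}

We take $G=1$ and use three classical facts.
\begin{enumerate}
\item[(F1)] A sum of $q$ independent uniform signs can be coupled with $\sqrt q\,\xi$, where $\xi$ is standard normal, so that the expected absolute difference is $O(1)$. This is the mean central limit theorem \cite{Gol}.
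\item[(F2)] For each $\delta>0$ there is $\alpha\in(0,1)$ such that, for all large $h$, the $\lceil\alpha h\rceil$-th largest singular value of an $h\times h$ standard real or complex Gaussian matrix has expectation at least $(2-\delta)\sqrt h$. This follows from the quarter-circle law \cite{MP}.
\item[(F3)] If $z$ is uniform on the unit sphere of $\mathbb R^D$, then $\mathbb Ee^{sz_1}\le e^{s^2/(2D)}$. For $0<\delta\le1$, the probability that $\sum_{a\le r}z_a^2>(1+\delta)r/D$ is at most $e^{-\delta^2r/12}$ \cite{DG}.
\end{enumerate}

Choose $M$ entries and an integer $q\le T/M$. Request each entry $q$ times, with losses $\ell_t(x)=\pm x$ having independent uniform signs. Use zero losses in the remaining rounds. Every learner has expected loss zero. Since comparators have entries in $[-1,1]$, (F1) gives
\begin{equation}\label{eq:width}
\mathcal V_T\ge\sqrt q\;\mathbb E\sup_{\T U\in\mathfrak D}\langle\Xi,\T U\rangle-O(M).
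\end{equation}
Here $\Xi$ has independent standard normal values on the chosen entries and is zero elsewhere, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

\emph{Part (a).} Fix a small $\delta>0$, take $\alpha$ from (F2), and let $r=\lceil\alpha h\rceil$. We take $K$ large in terms of $\delta$, which also makes $h$ large.

First consider one Gaussian block $\Xi$ of size $h\times h\times d$. Its Fourier slices are standard Gaussian matrices, real if $k=-k$ and complex otherwise. They are independent apart from the conjugate symmetry between $k$ and $-k$. By orthogonal or unitary invariance, the left and right singular vectors of a slice may be taken to be Haar distributed, independent of each other and of the singular values. Let the $h\times r$ matrices $P_k$ and $O_k$ hold the top $r$ left and right singular vectors, chosen conjugate for $k$ and $-k$. Define a real tensor $\T U$ by
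\[
\sk{\widehat U}=\kappa_kP_kO_k^\dagger,\qquad\kappa_k=\frac{2\beta_kh}{(1+\delta)r}.
\]
Let $\mathcal E$ be the event that all rows of all $P_k$ and $O_k$ have squared norm at most $(1+\delta)r/h$, and that all entries of $\T U$ lie in $[-1,1]$. On $\mathcal E$, the matrix $\kappa_k\binom{P_k}{O_k}\binom{P_k}{O_k}^\dagger$ has diagonal at most $2\beta_k$ and trace at most $4h\beta_k$.

By (F3), the row condition fails with probability at most $2hd\,e^{-\delta^2r/12}$. Condition on matrices $P_k$ that satisfy it. Then $\Rea(\omega^{kl}(P_kO_k^\dagger)_{ij})$ is the inner product of a fixed vector of squared norm at most $2r/h$ with a uniform unit vector in real dimension $h$ or $2h$. These terms are independent for different pairs $\{k,-k\}$. By (F3), each entry of $\T U$ is subgaussian with variance proxy at most $32\|\bb\|_2^2/(dr)$. Thus
\[
\Pr(\mathcal E^c)\le2hd\,e^{-\delta^2r/12}+2h^2d\exp\Bigl(-\frac{dr}{64\|\bb\|_2^2}\Bigr)\le\delta,
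\]
where the last step uses $r\ge\alpha h$ and the lower bound on $h$.

Replace $\T U$ by zero outside $\mathcal E$. This event is independent of the singular values, so Parseval's identity and (F2) give
\[
\mathbb E\langle\Xi,\T U\rangle\ge(1-\delta)\sum_k\kappa_k\,r(2-\delta)\sqrt h\ge(4-O(\delta))\,h^{3/2}\|\bb\|_1 .
\]

Now place $\lfloor N/h\rfloor$ independent blocks on disjoint rows and columns. By Lemma~\ref{lem:embed}, the direct sum of their comparators lies in $\mathfrak D$, since the trace in slice $k$ is at most $4N\beta_k=\tau_k$. Apply \eqref{eq:width} with $M\le Nhd$ and $q=\lfloor T/(Nhd)\rfloor$. Both $N/h$ and $T/(Nhd)$ are at least $K$, so
\[
\mathcal V_T\ge\bigl(4-O(\delta+1/K)\bigr)\|\bb\|_1\sqrt{NT/d}-O(Nhd).
\]
Here $2\|\bb\|_1\sqrt{NT/d}=\bar\Gamma\sqrt T$, and the hypothesis on $T$ gives $Nhd\le\bar\Gamma\sqrt{T/K}$. Taking $\delta$ small and then $K$ large proves (a).

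\emph{Part (b).} Use the $M=rnd$ entries in the first $r$ rows, and let $b_k=\sqrt{\beta_k\tau_k/(rn)}$. Let $A$ be any $r\times n$ matrix with entries of modulus at most $b_k$. The Gram matrix of the vectors $\sqrt{2\beta_k}\,e_i\in\mathbb C^r$ and the columns of $A/\sqrt{2\beta_k}$ has upper right block $A$. Its diagonal is at most $\max(2\beta_k,\tau_k/(2n))=2\beta_k$, and its trace is at most $2r\beta_k+\tau_k/2\le\tau_k$. So $A$, padded with zero rows, satisfies the condition of Lemma~\ref{lem:embed} for slice $k$.

In each chosen tube, give the $k$-th Fourier coefficient of $\T U$ the modulus $b_k$ and the phase of the corresponding coefficient of $\Xi$. By Hoeffding's inequality and a union bound, the tube leaves $[-1,1]^d$ with probability at most
\[
2d\exp\Bigl(-\frac d{4\sum_kb_k^2}\Bigr)\le\frac12 .
\]
In that case replace the tube by zero. The resulting tensor lies in $\mathfrak D$. The moduli of the Gaussian coefficients are independent of their phases and have mean at least $\sqrt{2/\pi}$. Hence $\mathbb E\langle\Xi,\T U\rangle\ge rn\sum_kb_k/\sqrt{2\pi}$. With $q=\lfloor T/M\rfloor$ and $T\to\infty$, \eqref{eq:width} gives $\mathcal V_T\ge(1/\sqrt{2\pi}-o(1))\Gamma\sqrt T$. Since $1/\sqrt{2\pi}>1/3$, this proves (b). \qed

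\emph{Corollary~\ref{cor}.} Here $\chi=\beta\sqrt d$ and $\bar\Gamma=\sqrt{d\beta\tau}$, so the upper bound is Theorem~\ref{thm:main}(a). For the lower bound, fix $\eps$ and $K=K(\eps)$. Put $N=\tau/(4\beta)$ and $h=\lceil K'\beta^2\lambda\rceil$ with $K'\ge2$. Since $\log(2hd)\le\log K'+3\lambda$, the lower bound on $h$ in Theorem~\ref{thm:low}(a) holds when $K'$ is large in terms of $K$. The conditions $h\le N/K$ and $T\ge KNhd(1+h/\beta^2)$ hold eventually, because $\tau/(\beta^3\lambda)$ and $T/(d\beta\tau\lambda^2)$ tend to infinity. \qed

\begin{thebibliography}{99}
\bibitem{PGA} J. Pothier, J. Girson and S. Aeron, ``An algorithm for online tensor prediction,'' arXiv:1507.07974, 2015.
\bibitem{KM} M. E. Kilmer and C. D. Martin, ``Factorization strategies for third-order tensors,'' \emph{Linear Algebra Appl.}, vol. 435, 2011.
\bibitem{HKS} E. Hazan, S. Kale and S. Shalev-Shwartz, ``Near-optimal algorithms for online matrix prediction,'' in \emph{COLT}, 2012. arXiv:1204.0136.
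\bibitem{Chr} P. Christiano, ``Online local learning via semidefinite programming,'' in \emph{STOC}, 2014. arXiv:1403.5287.
\bibitem{ACLR} P. Awasthi, M. Charikar, K. A. Lai and A. Risteski, ``Label optimal regret bounds for online local learning,'' in \emph{COLT}, 2015. arXiv:1503.02193.
\bibitem{MHT} K. Moridomi, K. Hatano and E. Takimoto, ``Online linear optimization with the log-determinant regularizer,'' arXiv:1710.10002, 2017.
\bibitem{LMHT} Y. Liu, K. Moridomi, K. Hatano and E. Takimoto, ``A generalised log-determinant regularizer for online semi-definite programming and its applications,'' arXiv:2012.05632, 2020.
\bibitem{LCCX} J. Li, J.-F. Cai, Y. Chen and D. Xia, ``Online tensor learning: computational and statistical trade-offs, adaptivity and optimal regret,'' arXiv:2306.03372, 2023.
\bibitem{Leh} F. Lehner, ``Computing norms of free operators with matrix coefficients,'' \emph{Amer. J. Math.}, vol. 121, 1999.
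\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol. 234, 2023.
\bibitem{WLZ} R. Wang, L. C. Lau and H. Zhou, ``Derandomizing matrix concentration inequalities from free probability,'' arXiv:2601.08111, 2026.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{ALO} Z. Allen-Zhu, Z. Liao and L. Orecchia, ``Spectral sparsification and regret minimization beyond matrix multiplicative updates,'' in \emph{STOC}, 2015.
\bibitem{FRS} D. J. Foster, A. Rakhlin and K. Sridharan, ``Online learning: sufficient statistics and the Burkholder method,'' in \emph{COLT}, 2018.
\bibitem{MS} A. Montanari and S. Sen, ``Semidefinite programs on sparse random graphs and their application to community detection,'' in \emph{STOC}, 2016.
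\bibitem{CO} A. Cutkosky and F. Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' in \emph{COLT}, 2018.
\bibitem{Zin} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\bibitem{Gol} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' \emph{Ann. Probab.}, vol. 38, 2010.
\bibitem{MP} V. A. Marchenko and L. A. Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \emph{Math. USSR-Sb.}, vol. 1, 1967.
\bibitem{DG} S. Dasgupta and A. Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Structures Algorithms}, vol. 22, 2003.
\end{thebibliography}
\end{document}
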